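# NONCONVEX VALUES AND THE LIMITS OF THE STRONG SET-VALUED KY FAN MINIMAX INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuwano, Tanaka and Yamada (2010) proved two strong set-valued Ky Fan minimax inequalities under proper quasi concavity. We study how far they extend to natural quasi concavity when the ordering is not total. For the set-relation of type (5), consider separately cone-lower continuous maps on a finite dimensional convex body, with a prescribed cone-closed and cone-lower continuous diagonal. We prove that the extension holds if and only if the diagonal values are *not* convex, modulo the cone, on a dense set. Examples show that neither semicontinuity in the second variable nor finite dimensionality can be dropped. For type (3), the extension fails for every diagonal that is uniformly bounded below.

*2020 Mathematics Subject Classification.* 49J53, 54C60, 90C29, 26B25.

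*Key words and phrases.* Set-valued map, set-relation, natural quasi concavity, nonlinear scalarization, Ky Fan minimax inequality.

## 1. Introduction

The minimax inequality of Ky Fan [2], in the form due to Takahashi [11], starts from $f(x,x)\le 0$ and produces a point $\bar x$ with $f(\bar x,y)\le 0$ for all $y$. For sets in a space ordered by a cone $C$, the condition "$\le 0$" has several readings. Georgiev and Tanaka [4] treated four of them by scalarization. Kuwano, Tanaka and Yamada [8] then proved four inequalities based on the set-relations of [7]. Two of these are *strong*: under continuity and concavity assumptions,

$$F(x,x)\subset -C\ \ \forall x\quad\Longrightarrow\quad \exists\bar x\ \forall y:\ F(\bar x,y)\subset -C,\tag{1.1}$$

$$F(x,x)\cap(-C)\ne\emptyset\ \ \forall x\quad\Longrightarrow\quad \exists\bar x\ \forall y:\ F(\bar x,y)\cap(-C)\neq\emptyset.\tag{1.2}$$

These two results [8, Theorems 4.3 and 4.4] require proper quasi concavity, a notion going back to Ferro [3]. The two weak inequalities [8, Theorems 4.5 and 4.6] require only natural quasi concavity, which originates in Tanaka [12].

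The map $F(x,y)=\{(y-x,x-y)\}$ on $[0,1]^2$, with $C=\mathbb R^2_+$, shows that natural quasi concavity alone gives neither (1.1) nor (1.2). Existence theorems for strong solutions therefore tend to assume proper quasi concavity (see, for example, [5]), or to impose a convexity condition directly on the set of violating points, in the spirit of Zhou and Chen [13]. Relations among set-valued quasi convexity notions are surveyed in [10].

We show that the obstruction to (1.1) is the *convexity of the diagonal values*. For maps that are semicontinuous along segments in $y$, natural quasi concavity suffices whenever no set $\operatorname{cl}(F(x,x)-C)$ is convex (Theorem 4.3). In finite dimensions, under separate lower continuity, density of the nonconvex diagonal values is the exact condition (Theorem 4.5). For Lipschitz problems on a ball, we bound from below the size of the convex region that any counterexample must have (Theorem 4.6). We know of no earlier result in which nonconvexity of the values is a sufficient condition for strong solutions. No such improvement is possible for (1.2) (Theorem 4.9).

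Behind these results is a description of type (5) natural quasi concavity. Along a segment, a continuous cone-closed map with this property first increases, then is concave in a suitable parameter, and then decreases (Theorem 3.4). The closest earlier work concerns single-valued maps. Jeyakumar, Oettli and Natividad [6] study maps whose positive linear scalarizations are all quasi convex. Quah and Strulovici [9] and Choi and Smith [1] give criteria for weighted sums of real functions of one variable to be single crossing or quasi concave. The single-valued case of Theorem 3.4 is akin to those criteria.

Section 2 fixes the notation and the scalarizing function. Section 3 describes naturally quasi concave maps. Section 4 contains the minimax inequalities and the counterexamples.

## 2. Mathematical preliminaries

Let $Y$ be a real topological vector space with origin $\theta$, let $C\ne Y$ be a closed convex cone, and fix $k\in\operatorname{int}C$. Let $S$ be a convex subset of a Hausdorff topological vector space. All set-valued maps have nonempty values. We write $[x,y]$ for a line segment and $t_+=\max\{t,0\}$. A *convex body* is a compact convex subset of $\mathbb R^n$, $n\ge1$, with nonempty interior.

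For $A\subset Y$, put $\widehat A=\operatorname{cl}(A-C)$. The set $A$ is *$(-C)$-proper* if $A-C\neq Y$, and *$(-C)$-closed* if $A-C$ is closed. A map has either property if all its values do.

**Definition 2.1** ([7, 8]). Write $A\le_C^{(3)}B$ if $B\subset A+C$, and $A\le_C^{(5)}B$ if $A\subset B-C$. A map $F:S\to2^Y$ is *type $(j)$ naturally quasi $C$-concave* if, whenever $z\in[x,y]\subset S$, some $\mu\in[0,1]$ satisfies
$$\mu F(x)+(1-\mu)F(y)\le_C^{(j)}F(z).$$
We call $\mu$ a *weight* of the triple $(x,z,y)$. If a weight can always be chosen in $\{0,1\}$, then $F$ is *type $(j)$ properly quasi $C$-concave*.

**Definition 2.2** (see [8]). A map $F$ is *$C$-lower continuous* if, for each $x$ and each open $W$ meeting $F(x)$, the set $W+C$ meets $F(x')$ for all $x'$ near $x$. It is *$C$-upper continuous* if, for each $x$ and each open $W\supset F(x)$, we have $F(x')\subset W+C$ for all $x'$ near $x$. The same terms are used with $-C$ in place of $C$.

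We use the scalarizing function $S^{(5)}_{k,V'}$ of [8] with singleton reference sets:
$$s(A,p):=S^{(5)}_{k,\{p\}}(A)=\sup\{t\in\mathbb R\mid p+tk\in A-C\}.$$

**Proposition 2.3.** *For nonempty $(-C)$-proper sets and maps, the following statements hold.*

1. *$s(A,\cdot)$ is finite and continuous, $s(A,p+tk)=s(A,p)-t$, and $\widehat A=\{p\mid s(A,p)\ge0\}$.*
2. *$\widehat A\subset\widehat B$ if and only if $s(A,\cdot)\le s(B,\cdot)$. The set $\widehat A$ is convex if and only if $s(A,\cdot)$ is concave.*
3. *The function $s(F(\cdot),p)$ is lower semicontinuous if $F$ is $C$-lower continuous. It is upper semicontinuous if $F$ is $(-C)$-upper continuous.*

*Proof.* Since $k\in\operatorname{int}C$ and $A-C\neq Y$, the numbers $t$ with $p+tk\in A-C$ form a nonempty half-line bounded above. The translation formula is immediate. If $p'-p$ belongs to the neighborhood $(\varepsilon k-C)\cap(-\varepsilon k+C)$ of $\theta$, then $|s(A,p')-s(A,p)|\le\varepsilon$. This gives (1). Hence $s(A,p)=\max\{t\mid p+tk\in\widehat A\}$, which gives (2).

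For (3), note that $s(A,p)>t$ exactly when $A$ meets $p+tk+\operatorname{int}C$. This open set is invariant under adding $C$. Next, the open set $W=Y\setminus(p+tk+C)$ is invariant under subtracting $C$. The inequality $s(A,p)<t$ implies $A\subset W$, and $A\subset W$ implies $s(A,p)\le t$. ∎

We call $F$ *semicontinuous on segments* if, on each segment, the functions $s(F(\cdot),p)$, $p\in Y$, are all lower semicontinuous or all upper semicontinuous. Either continuity assumption in (3) implies this property.

## 3. Scalarization of naturally quasi concave maps

In this section $F:S\to2^Y$ is $(-C)$-proper. We abbreviate
$$H(x)=\widehat{F(x)},\qquad s(x,p)=s(F(x),p).$$

Suppose that $F$ is type (5) naturally quasi $C$-concave and $z\in\operatorname{conv}\{y_1,\dots,y_r\}$. By induction on $r$, there is a probability vector $(\mu_i)$ with $\sum_i\mu_iF(y_i)\subset F(z)-C$. The definition of $s$ then gives
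$$s\Big(z,\sum_i\mu_ip_i\Big)\ge\sum_i\mu_i\,s(y_i,p_i)\qquad\text{for all }p_1,\dots,p_r\in Y.\tag{3.1}$$
For $r=2$, this holds for every weight of the triple. In particular, each $s(\cdot,p)$ is quasi concave.

**Lemma 3.1.** *Let $F$ be type (5) naturally quasi $C$-concave and semicontinuous on segments. If $z\in[x,y]$ and $H(z)$ contains neither $H(x)$ nor $H(y)$, then $H(z)$ is convex.*

*Proof.* Put $A=H(z)$, and choose $p\in H(y)\setminus A$ and $q\in H(x)\setminus A$. Define
$$\varphi=\frac{s(\cdot,p)-s(z,p)}{s(y,p)-s(z,p)},\qquad \psi=\frac{s(\cdot,q)-s(z,q)}{s(x,q)-s(z,q)}.$$
The denominators are positive, $\varphi(z)=\psi(z)=0$, and $\varphi(y)=\psi(x)=1$. Applying (3.1) to $(x,z,y)$ shows that $\alpha=-\varphi(x)$ and $\beta=-\psi(y)$ are positive. Put $K=\max\{1,\alpha,\beta\}$.

Let $u\in[x,z]$, and let $\nu(u)$ be a weight of $(x,u,z)$. Then $\psi(u)\ge\nu(u)$ and $-\varphi(u)\le\alpha\nu(u)$. A weight $\mu$ of $(u,z,y)$ satisfies
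$$\mu\varphi(u)+(1-\mu)\le0,\qquad \mu\psi(u)-\beta(1-\mu)\le0.$$
Thus $\mu>0$ and $\psi(u)\le-\beta\varphi(u)$. Altogether,
$$0\le\nu(u)\le\psi(u),\qquad \psi(u)/K\le-\varphi(u)\le K\psi(u).\tag{3.2}$$
Symmetrically, if $v\in[z,y]$ and $\nu'(v)$ is a weight of $(y,v,z)$, then
$$0\le\nu'(v)\le\varphi(v),\qquad \varphi(v)/K\le-\psi(v)\le K\varphi(v).\tag{3.3}$$

Let $0<\varepsilon\le1/(2K^2)$. Consider the following subsets of $[x,z]$:

- $\{\psi\le\varepsilon\}$ and $\{\varphi\le-2K\varepsilon\}$ in the lower semicontinuous case;
- $\{\varphi\ge-K\varepsilon\}$ and $\{\psi\ge2K^2\varepsilon\}$ in the upper semicontinuous case.

In each case the two sets are closed. By (3.2), they are disjoint and contain $z$ and $x$, respectively. Since the segment is connected, some $u_\varepsilon$ belongs to neither set. By (3.2) again,
$$\varepsilon<\psi(u_\varepsilon)<2K^2\varepsilon.$$
In the same way, some $v_\varepsilon\in[z,y]$ satisfies $\varepsilon<\varphi(v_\varepsilon)<2K^2\varepsilon$.

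Let $\mu_\varepsilon$ be a weight of $(u_\varepsilon,z,v_\varepsilon)$. By (3.3),
$$0\ge\mu_\varepsilon\psi(u_\varepsilon)+(1-\mu_\varepsilon)\psi(v_\varepsilon)\ge\varepsilon\big(\mu_\varepsilon-2K^3(1-\mu_\varepsilon)\big).$$
Using $\varphi$ instead gives $1-\mu_\varepsilon\le2K^3\mu_\varepsilon$. Hence $\mu_\varepsilon\to\mu_0\in(0,1)$ along some sequence $\varepsilon\to0$.

Let $a,a'\in A$. Then
$$s(u_\varepsilon,a)\ge\nu(u_\varepsilon)s(x,a)\to0,\qquad s(v_\varepsilon,a')\ge\nu'(v_\varepsilon)s(y,a')\to0.$$
Passing to the limit in (3.1) yields $\mu_0a+(1-\mu_0)a'\in A$.

If the closed set $A$ were not convex, there would be an open segment disjoint from $A$ with both endpoints in $A$. The last inclusion excludes this. ∎

For the minimax inequality, we need the same conclusion with any finite number of points in place of $x$ and $y$.

**Lemma 3.2.** *Let $F$ be as in Lemma 3.1. Suppose that $A=H(z)$ is not convex and $H(y)\not\subset A$. Then there are $q\notin A$ and points $y^m\in[z,y]\setminus\{z\}$ such that*
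$$\liminf_{m\to\infty}s(y^m,a)\ge0\qquad\text{for all }a\in A\cup\{q\}.\tag{3.4}$$

*Proof.* Choose $p\in H(y)\setminus A$ and put $\varphi=s(\cdot,p)$, so that $\varphi(z)<0\le\varphi(y)$. For $u\in[z,y]$, let $\nu(u)$ be a weight of $(y,u,z)$. By (3.1),
$$\varphi(u)-\varphi(z)\ge\nu(u)\big(\varphi(y)-\varphi(z)\big),\qquad s(u,a)\ge\nu(u)s(y,a)\quad(a\in A).\tag{3.5}$$
The segment is therefore the disjoint union of
$$N=\{\varphi=\varphi(z)\}\ni z,\qquad M=\{\varphi>\varphi(z)\}\ni y.$$
For $u\in N$ we have $\nu(u)=0$, and hence $A\subset H(u)$. Put $c=\inf_M\varphi$.

First suppose that $c>\varphi(z)$. Then $q=p+ck$ lies outside $A$ and belongs to $H(u)$ for every $u\in M$. In the lower semicontinuous case, $N$ is closed. By connectedness, some sequence in $M$ converges to a point of $N$, and this sequence satisfies (3.4). In the upper semicontinuous case, $M=\{\varphi\ge c\}$ is closed, so some $u\in M$ is a limit of points of $N$. Then $A\subset H(u)$, and the constant sequence $u$ satisfies (3.4).

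Now suppose that $c=\varphi(z)$. Choose $y^m\in M$ with $\varphi(y^m)<0$ and $\varphi(y^m)\to\varphi(z)$. By (3.5), $\nu(y^m)\to0$ and (3.4) holds for all $a\in A$. If $A\subset H(y^l)$ for some $l$, use the constant sequence $y^l$ and $q=p+\varphi(y^l)k$. Otherwise, each $H(y^m)$ contains neither $H(z)$ nor $H(y)$. By Lemma 3.1, each $s(y^m,\cdot)$ is concave. Then (3.4) holds for any $q\in(\operatorname{conv}A)\setminus A$. ∎

**Theorem 3.3.** *Let $F$ be $(-C)$-proper, type (5) naturally quasi $C$-concave, and semicontinuous on segments. If $H(z)$ is not convex, then*
$$z\notin\operatorname{conv}\{y\in S\mid H(y)\not\subset H(z)\}.$$

*Proof.* Put $A=H(z)$. Suppose that $z\in\operatorname{conv}\{y_1,\dots,y_r\}$ and $H(y_i)\not\subset A$ for all $i$. Choose $q_i$ and $y_i^m$ by Lemma 3.2. Each $y_i^m-z$ is a positive multiple of $y_i-z$, so $z\in\operatorname{conv}\{y_1^m,\dots,y_r^m\}$.

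Let $\mu^m$ be a corresponding probability vector in (3.1). Passing to a subsequence, assume that $\mu^m\to\mu$, and fix $i$ with $\mu_i>0$. For $a\in A$,
$$s\big(z,\mu_i^mq_i+(1-\mu_i^m)a\big)\ge\mu_i^ms(y_i^m,q_i)+\sum_{j\ne i}\mu_j^ms(y_j^m,a).$$
By (3.4), the map $a\mapsto\mu_iq_i+(1-\mu_i)a$ sends $A$ into itself. Its iterates converge to $q_i$, and $A$ is closed. Hence $q_i\in A$, a contradiction. ∎

Under two-sided continuity, the class can be described completely. Monotonicity below is non-strict and refers to inclusion.

**Theorem 3.4.** *Let $F:[0,1]\to2^Y$ be $(-C)$-proper, $(-C)$-closed, $C$-lower continuous and $(-C)$-upper continuous. Then $F$ is type (5) naturally quasi $C$-concave if and only if there are $0\le a\le b\le1$ with the following properties.*

1. *$H$ is increasing on $[0,a]$ and decreasing on $[b,1]$.*
2. *If $a<b$, there are a continuous nondecreasing $\sigma:[a,b]\to\mathbb R$ and a convex set $\Gamma\subset\mathbb R\times Y$ such that $H(t)=\{p\mid(\sigma(t),p)\in\Gamma\}$ for $t\in[a,b]$.*

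*Proof.* Assume (1) and (2), and let $x<z<y$. If $z\le a$ or $z\ge b$, then $1$ or $0$ is a weight. Otherwise, replace $x$ and $y$ by their nearest points in $[a,b]$, which can only enlarge $H(x)$ and $H(y)$. Convexity of $\Gamma$ then gives a weight.

Conversely, assume natural quasi concavity. All functions $s(\cdot,p)$ are continuous. Hence there is a largest $a$ such that $H$ increases on $[0,a]$, and a smallest $b\ge a$ such that $H$ decreases on $[b,1]$. Suppose that $J=(a,b)$ is nonempty.

*Step 1: comparable values on $J$ are equal.* Let $t\in J$. Since $H$ is not increasing on $[0,t]$, there are $x<x'\le t$ and $q$ with $s(x,q)>s(x',q)$. Quasi concavity gives $s(x,q)>s(t,q)$. If $t'>t$ and $H(t)\subset H(t')$, then (3.1) forces every weight of $(x,t,t')$ to be $0$. Thus $H(t')=H(t)$. The case $t'<t$ is symmetric, using $b$.

This argument also shows that Lemma 3.1 applies at each $t\in J$. So $H(t)$ is convex on $J$, and by continuity on $[a,b]$. If two points of $J$ have the same value, all intermediate values contain it and hence equal it. By the choice of $a$, the map $H$ is not constant on $J$. Fix $t_0<t_1$ in $J$ with incomparable values.

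*Step 2: construction of $\sigma$.* Let $T\subset J$ be finite and contain $t_0,t_1$. Choose representatives $\tau_0<\dots<\tau_m$ of the blocks of $T$ on which $H$ is constant. By Step 1, a weight $\mu_i$ of $(\tau_{i-1},\tau_i,\tau_{i+1})$ belongs to $(0,1)$. Hence there are numbers $\sigma_0<\dots<\sigma_m$ with
$$\sigma_i=\mu_i\sigma_{i-1}+(1-\mu_i)\sigma_{i+1}\qquad(0<i<m).$$
Let $\sigma_T=\sigma_i$ on the block of $\tau_i$, normalized so that $\sigma_T(t_0)=0$ and $\sigma_T(t_1)=1$.

For every affine $P:\mathbb R\to Y$, the piecewise linear function through the points $(\sigma_i,s(\tau_i,P(\sigma_i)))$ is concave by (3.1). Consequently,
$$s(z,\lambda p+(1-\lambda)p')\ge\lambda s(x,p)+(1-\lambda)s(y,p')\qquad(p,p'\in Y)\tag{3.6}$$
whenever $x\le z\le y$ in $T$, $\sigma_T(x)<\sigma_T(y)$ and $\sigma_T(z)=\lambda\sigma_T(x)+(1-\lambda)\sigma_T(y)$.

Fix $q$ with $s(t_0,q)>s(t_1,q)$. For $t\in T$ with $t\ge t_1$, (3.6) gives
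$$\sigma_T(t)\le\frac{s(t_0,q)-s(t,q)}{s(t_0,q)-s(t_1,q)}.$$
A symmetric estimate holds for $t\le t_0$. Thus $|\sigma_T|\le R$, with $R$ independent of $T$. Extend $\sigma_T$ by zero, and take a cluster point $\sigma$ of the net $(\sigma_T)$ in $[-R,R]^J$. It is nondecreasing, satisfies $\sigma(t_0)=0$ and $\sigma(t_1)=1$, and satisfies (3.6) on $J$.

*Step 3: properties of $\sigma$.* Suppose that $\sigma$ jumps at $z\in J$. Take $x_m\uparrow z$ and $y_m\downarrow z$. For $t\in J$ with $t>z$, apply (3.6) to $(x_m,y_m,t)$ with $p=p'$. The coefficient of $s(t,p)$ stays bounded away from zero, so the limit gives $H(t)\subset H(z)$. The same holds for $t<z$. By Step 1, $H$ would be constant on $J$. Hence $\sigma$ is continuous. It extends continuously to $[a,b]$, and (3.6) persists.

Suppose that $t<t'$ in $J$ and $\sigma(t)=\sigma(t')$. Apply (3.6) to $(t,t',t_1)$ if this common value is less than $1$, and to $(t_0,t,t')$ otherwise. The two values of $H$ are then comparable, hence equal. By continuity, $H(t)$ depends only on $\sigma(t)$ throughout $[a,b]$.

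Finally, $\Gamma=\{(\sigma(t),p)\mid t\in[a,b],\ p\in H(t)\}$ is convex, by (3.6) and the convexity of the values. ∎

**Corollary 3.5.** *Let $F:S\to2^Y$ be $(-C)$-proper, $(-C)$-closed, $C$-lower continuous, $(-C)$-upper continuous and type (5) naturally quasi $C$-concave.*

1. *Every maximal value of $H$ is convex or contains all values of $H$.*
2. *If $S\subset\mathbb R^n$ and $H$ has nonconvex values on a dense subset of $S$, then $F$ is type (5) properly quasi $C$-concave.*

*Proof.* Let $H(z)$ be maximal and nonconvex, and apply Theorem 3.4 to a segment from $z$ to any $y$. Maximality gives $H(a)=H(z)$, and nonconvexity then gives $a=b$. Thus $H(y)\subset H(z)$, which proves (1).

If proper quasi concavity fails at $z=\lambda x+(1-\lambda)y$, then $s(x,q)>s(z,q)$ and $s(y,p)>s(z,p)$ for some $p,q$. These inequalities survive small changes of $x,y$ in $S$. The resulting points $z$ cover a nonempty relatively open subset of $S$, on which $H$ has convex values by Lemma 3.1. This proves (2). ∎

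## 4. Strong set-valued Ky Fan minimax inequality

We start from the scalar inequality and a standard reformulation of it.

**Theorem 4.1** ([2, 11]). *Let $X$ be a nonempty compact convex set in a Hausdorff topological vector space. Suppose that $f:X\times X\to\mathbb R$ is lower semicontinuous in its first variable, quasi concave in its second, and nonpositive on the diagonal. Then $f(\bar x,\cdot)\le0$ for some $\bar x\in X$.*

**Lemma 4.2.** *Let $X$ be as in Theorem 4.1, and let $P(x)\subset X$ be possibly empty sets. Suppose that $\{x\mid y\in P(x)\}$ is open in $X$ for each $y$, and that $x\notin\operatorname{conv}P(x)$ for each $x$. Then $P(\bar x)=\emptyset$ for some $\bar x$.*

*Proof.* Apply Theorem 4.1 to the function that equals $1$ if $y\in\operatorname{conv}P(x)$ and $0$ otherwise. ∎

**Theorem 4.3.** *Let $X$ be as in Theorem 4.1, let $V\subset Y$ be $(-C)$-closed, and let $F:X\times X\to2^Y$ satisfy the following conditions.*

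1. *$F$ is $(-C)$-proper.*
2. *$F(\cdot,y)$ is $C$-lower continuous for each $y$.*
3. *For each $x$, at least one of the following holds:*
   - *(a) $F(x,\cdot)$ is type (5) properly quasi $C$-concave;*
   - *(b) $F(x,\cdot)$ is type (5) naturally quasi $C$-concave and semicontinuous on segments, and $\widehat{F(x,x)}$ is not convex.*
4. *$F(x,x)\subset V-C$ for each $x$.*

*Then some $\bar x\in X$ satisfies $F(\bar x,y)\subset V-C$ for all $y\in X$.*

*Proof.* Put $P(x)=\{y\mid F(x,y)\not\subset V-C\}$. The complement of $V-C$ is open and invariant under adding $C$, so $\{x\mid y\in P(x)\}$ is open. In case (a), $P(x)$ is convex and omits $x$. In case (b), every $y\in P(x)$ satisfies $\widehat{F(x,y)}\not\subset\widehat{F(x,x)}$, so $x\notin\operatorname{conv}P(x)$ by Theorem 3.3. Lemma 4.2 completes the proof. ∎

Taking $V=\{\theta\}$ and using only (a) recovers [8, Theorem 4.3]. We call $\bar x$ a *strong solution* if $F(\bar x,y)\subset-C$ for all $y$. In the planar examples below,
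$$Y=\mathbb R^2,\quad C=\mathbb R^2_+,\quad k=(1,1),\quad w=(1,-1),\quad E=\{(0,-1),(-1,0)\}.$$

**Example 4.4.** Let $G(t)=-w+(1-t)(E-k)$ for $t\le1$, and $G(t)=\{(t-2)w\}$ for $t\ge1$. Put $X=[0,3]$ and $F(x,y)=G(y-x)$. The map $G$ first increases and then is affine, and $G(0)=\{(-2,-1),(-3,0)\}$. Hence Theorem 4.3 applies with $V=\{\theta\}$ and condition (b). However, $G(2)\subset-C$, while $G(1),G(3)\not\subset-C$. So $F(0,\cdot)$ is not properly quasi concave, and its set of violating points is not even convex.

Our main result identifies exactly which diagonals allow "properly" to be replaced by "naturally".

**Theorem 4.5.** *Suppose that $C\cup(-C)\ne Y$. Let $X\subset\mathbb R^n$ be a convex body, and let $A:X\to2^Y$ be $(-C)$-closed and $C$-lower continuous, with $A(x)\subset-C$ for all $x$. The following statements are equivalent.*

1. *A strong solution exists for every $(-C)$-proper $F:X\times X\to2^Y$ that is $C$-lower continuous in each variable, is type (5) naturally quasi $C$-concave in the second variable, and satisfies $F(x,x)=A(x)$ for all $x$.*
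2. *The set $D=\{x\in X\mid A(x)-C\text{ is not convex}\}$ is dense in $X$.*

*Proof.* Assume (2), and let $F$ be as in (1). Put
$$P(x)=\{y\in\operatorname{int}X\mid F(x,y)\not\subset-C\}.$$
By separate lower continuity, $P(x)$ is open in $\mathbb R^n$ and $\{x\mid y\in P(x)\}$ is open in $X$.

Suppose that $x\in\operatorname{conv}P(x)$. This convex hull is open, so $x\in\operatorname{int}\operatorname{conv}\{y_1,\dots,y_r\}$ for some $y_i\in P(x)$. Every $x'$ near $x$ belongs to that polytope and satisfies $y_i\in P(x')$ for all $i$. Choosing $x'\in D$ contradicts Theorem 3.3.

By Lemma 4.2, some $\bar x$ satisfies $F(\bar x,y)\subset-C$ for all $y\in\operatorname{int}X$. Lower continuity in $y$ extends this to all $y\in X$.

Now assume that (2) fails. Then $A(x)-C$ is convex on some open ball $\{|x-b|<\rho\}\subset X$. Choose $w\notin C\cup(-C)$ and a unit vector $e\in\mathbb R^n$. Put $\chi(x)=(\rho-|x-b|)_+$ and, for $M>0$,
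$$g(x,y)=\langle b-x,y-x\rangle k+\chi(x)\langle e,y-x\rangle w,\qquad F(x,y)=A(x)+Mg(x,y).\tag{4.1}$$
This map is $(-C)$-proper and separately $C$-lower continuous, and its diagonal is $A$.

If $\chi(x)>0$, then $A(x)-C$ is convex and $g(x,\cdot)$ is affine. If $\chi(x)=0$, then $F(x,\cdot)$ moves monotonically in the direction $\pm k$ along each segment. In both cases $F(x,\cdot)$ is type (5) naturally quasi $C$-concave.

For each $x$, some $y$ satisfies $g(x,y)\notin-C$. If $\chi(x)=0$, take $y=b$. If $\chi(x)>0$, take one of $y=x\pm te$ with $t>0$ small. If neither worked, then $\langle b-x,e\rangle k+\chi(x)w$ would belong to $C\cap(-C)$, which would force $w\in C\cup(-C)$.

Let $\gamma(v)=-s(\{\theta\},v)$. This function is continuous and positively homogeneous, and $\gamma(v)\le0$ exactly when $v\in-C$. By compactness,
$$m:=\min_x\max_y\gamma(g(x,y))>0.$$
The lower semicontinuous function $s(A(\cdot),\theta)$ is bounded below, so some $R>0$ satisfies $-Rk\in A(x)-C$ for all $x$. Take $M>R/m$. For each $x$ and a suitable $y$, the set $F(x,y)-C$ contains the point $Mg(x,y)-Rk$, at which $\gamma$ is positive. Thus $F$ has no strong solution. ∎

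The implication from (2) to (1) has a quantitative form. We measure the violation by the scalarization used in [8],
$$f(x,y)=I^{(5)}_{k,\{\theta\}}(F(x,y))=\inf\{t\mid F(x,y)\subset tk-C\}.$$

**Theorem 4.6.** *Let $X$ be the closed Euclidean unit ball of $\mathbb R^n$. Suppose that each $F(x,\cdot)$ is type (5) naturally quasi $C$-concave and semicontinuous on segments, and that $F(x,x)\subset-C$. Suppose also that $f$ is finite and $L$-Lipschitz in each variable, and that $\delta=\min_x\max_yf(x,y)>0$.*

*Then, for every $0<\rho<\delta/(3L)$, the set $\widehat{F(x,x)}$ is convex for all $x$ in some ball of radius $\rho$ contained in $X$. For each $n$, the statement becomes false if $1/3$ is replaced by a constant greater than $10$.*

*Proof.* Since $f(x,x)\le0$, we have $\delta\le2L$ and $\rho<1$. The sets
$$P(x)=\{y\in(1-\rho)X\mid f(x,y)>2L\rho\}$$
are nonempty because $\delta-L\rho>2L\rho$. By Lemma 4.2, some $x$ is a convex combination of points $y_i\in P(x)$.

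For $|v|\le\rho$, the point $x+v$ is a convex combination of the points $y_i+v\in X$, and $f(x+v,y_i+v)>0$. By Theorem 3.3, $\widehat{F(x+v,x+v)}$ is convex.

For the last assertion, use (4.1) in the planar setting with $b=0$, $M=1$, $0<\rho<1$ and $A(x)=(|x|-\rho)_+E$. Then
$$f(x,y)=\max_\pm\langle m_\pm(x),y-x\rangle,\qquad m_\pm(x)=-x\pm\chi(x)e.$$
The maps $m_\pm$ are $2$-Lipschitz and have norm at most $1$, so we may take $L=5$. Averaging over the two signs gives
$$\max_yf(x,y)\ge\tfrac12\big(|m_+(x)|+|m_-(x)|\big)+|x|^2\ge\max\{|x|,\chi(x)\}\ge\rho/2.$$
The set $A(x)-C$ is convex exactly when $|x|\le\rho$, and $\rho\le2\delta=10\delta/L$. ∎

No continuity in $y$ is assumed in [8]. The next example shows that it cannot be omitted here, even when the jumps are arbitrarily small and every value is nonconvex.

**Example 4.7.** Let $X=[0,1]$, let $N\ge5$ be an integer, and put
$$u=\frac{\lfloor Ny\rfloor}{N}-x,\qquad F(x,y)=uw-\Big(u^2+\frac1N\Big)k+\frac1{N^2}E.$$
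Each $F(\cdot,y)$ is continuous, and no set $F(x,y)-C$ is convex. On the diagonal $|u|<1/N$, so $F(x,x)\subset-C$.

Fix $x$, and consider a triple with values $u_1\le u_2\le u_3$. If $u_2$ equals $u_1$ or $u_3$, then $1$ or $0$ is a weight. Otherwise, write $u_2=\mu u_1+(1-\mu)u_3$. Then
$$\mu u_1^2+(1-\mu)u_3^2-u_2^2=(u_2-u_1)(u_3-u_2)\ge N^{-2}.$$
Since $E\subset-C$ and $-k\in E-C$, the number $\mu$ is a weight. Hence $F(x,\cdot)$ is type (5) naturally quasi $C$-concave.

For each $x$, some $y$ gives $\big||u|-\frac12\big|\le\frac1{2N}$. An element of $F(x,y)$ then has a coordinate equal to
$$|u|-u^2-\frac1N\ge\frac14-\frac1{4N^2}-\frac1N>0.$$
So there is no strong solution.

In infinite dimensions, nonconvexity on a dense set no longer suffices, even if that set is open.

**Example 4.8.** Let $X$ be the closed unit ball of $\ell^2$ with the weak topology, and fix a unit vector $e$. Write $t=\langle e,y\rangle$ and $r=\langle x,y\rangle$, and put
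$$f_\pm=\min\{\pm t-r,\ 1-5r\}-\tfrac14,\qquad F(x,y)=(f_+,f_-)+\big(r-\tfrac12\big)_+E.$$
The map $F$ is separately continuous for the Hausdorff metric.

Fix $x$, and orient a segment so that $r$ is nondecreasing. Where $r\le\frac12$, the map is single-valued with concave coordinates. Where $r\ge\frac12$, we have $f_+=f_-=\frac34-5r$, and $F-C$ decreases. By Theorem 3.4, $F(x,\cdot)$ is type (5) naturally quasi $C$-concave.

On the diagonal, $f_\pm\le\|x\|-\|x\|^2-\frac14\le0$, so $F(x,x)\subset-C$. The set $F(x,x)-C$ is nonconvex when $\|x\|^2>\frac12$, and these points form a weakly open dense subset of $X$. Nevertheless, for each $x$ one of $y=\pm e$ has $r\le0$. For this $y$, one coordinate of $F(x,y)$ is at least $\frac34$. So there is no strong solution.

Finally, we turn to (1.2), where the situation is the opposite.

**Theorem 4.9.** *Suppose that $C\cup(-C)\neq Y$, and let $c\in Y$.*

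1. *Let $X\subset\mathbb R^n$ be a convex body, and let $A:X\to2^Y$ satisfy $A(x)\subset c+C$ for all $x$. There is a linear map $T:\mathbb R^n\to Y$ such that $F(x,y)=A(x)+T(y-x)$ is type (3) naturally quasi $C$-concave in $y$, and for each $x$ some $y$ satisfies $F(x,y)\cap(-C)=\emptyset$.*
2. *There is a two-point set $K$, disjoint from $-C$, such that $G(\cdot)\cup K$ is type (3) naturally quasi $C$-concave for every map $G:S\to2^Y$ whose values lie in $c+C$.*

*Proof.* Choose $w\notin C\cup(-C)$. Since $C$ is closed, there is $R>0$ such that $c+tw\notin-C$ whenever $|t|\ge R$. For such $t$, the whole set $c+tw+C$ misses $-C$.

For (1), let $Th=\ell(h)w$, where $\ell$ is a linear functional whose range on $X$ has length at least $2R$. Natural quasi concavity follows from $A(x)\subset\lambda A(x)+(1-\lambda)A(x)$. For each $x$, some $y$ satisfies $|\ell(y-x)|\ge R$, and then $F(x,y)$ misses $-C$.

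For (2), let $K=\{c-Rw,\ c+Rw\}$. Then $\frac12K+\frac12K=K\cup\{c\}$. Hence, for all $x,y,z\in S$,
$$G(z)\cup K\subset\tfrac12\big(G(x)\cup K\big)+\tfrac12\big(G(y)\cup K\big)+C.$$
Thus $\frac12$ is a weight of every triple. ∎

**Remark 4.10.** Suppose that $A$ in (1) is compact-valued and $C$-upper continuous, and that each $A(x)$ meets $-C$. Then $F$ satisfies every hypothesis of [8, Theorem 4.4] with "naturally" in place of "properly", but not its conclusion. Part (2) shows more. Every problem of the form (1.2) whose values have a common lower bound can be made type (3) naturally quasi concave without changing its solution set.
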